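\documentclass[onecolumn,11pt,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newcommand{\head}[1]{\textbf{#1:}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Phib}{\mathbf{\Phi}}
\newcommand{\Psib}{\mathbf{\Psi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The SNR Cost of Random Compression for Arbitrary Estimators in Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

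\begin{abstract}
A signal from an arbitrary subset of $\Cb^n$ is observed in white Gaussian noise, and the noisy vector is compressed to $m$ dimensions by a right-unitarily invariant random matrix. With $p$ parameters, the mean Cram\'er-Rao bound is known to grow by the factor $(n-p)/(m-p)$. We prove a counterpart of this formula that applies to every estimator. Fix $\eps>0$ and let $m\to\infty$. Suppose that the SNR per element is bounded, and that at each noise level $\tau$ above the true one the signal can be denoised to squared error $D\tau^2$ with probability tending to one. If $D<(1-\eps)m$, the compressed data can be turned into a synthetic $n$-dimensional record whose law is contiguous to that of an uncompressed record with noise variance multiplied by $(n-D)/((1-\eps)m-D)$. Every guarantee that holds with probability tending to one at that noise level therefore survives compression. No regularity is asked of the model, the denoiser or the estimator. When $D/m\to0$, the approximation holds in total variation, with the factor $n/((1-\eps)m)$. The first factor is sharp for linear models at high SNR, and for every model $m$ of order $D$ is necessary if all noise levels are to be covered. For $K$ sources on a line array, with no separation condition, $m\gg K\log n$ measurements shift the performance curve of any bounded loss by at most $10\log_{10}(n/m)+o(1)$ dB, up to a vanishing additive error.
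\end{abstract}

\begin{keywords}
Compressed sensing, comparison of experiments, contiguity, Cram\'er-Rao bound, denoising, threshold effects
\end{keywords}

\section{Introduction}

Compressing the output of a sensor array saves receivers, storage and computation, at a price in estimation accuracy. Pakrooh, Pezeshki, Scharf, Cochran and Howard \cite{PPSCH} determined this price for the Fisher information. After random compression from $n$ to $m$ dimensions, the normalized Fisher information matrix of any $p$-parameter mean model is matrix beta distributed, and the mean Cram\'er-Rao bound (CRB) is multiplied by $(n-p)/(m-p)$.

The CRB is local. It does not describe outliers, detection, order selection, or the threshold region where estimators break down. For that region, Pakrooh, Scharf and Pezeshki \cite{PSP} used subspace-swap bounds and simulations to propose a penalty of 3 dB for each doubling of the compression ratio. Ramasamy \textit{et al.} \cite{RVM} transferred the CRB and the Ziv-Zakai bound through isometry properties of the compression matrix. These results concern particular bounds and events.

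This paper takes up the general question: \emph{How much SNR must be given up so that whatever could be done with the full data can be done with the compressed data?} We answer it by constructing, from the compressed data, a synthetic full record that behaves like a real one with more noise. The increase in noise variance is arbitrarily close to
\begin{equation}\label{eq:factor}
\frac{n-D}{m-D},
\end{equation}
where $D$ is the error with which the model can be denoised, in units of the noise variance. This is the formula of \cite{PPSCH} with $D$ in place of $p$. For bounded SNR per element, we prove the comparison in the sense of contiguity when $D$ is proportional to $m$ (Theorem 2), and in total variation when $D\ll m$ (Theorem 3). Section \ref{sec:limits} gives converses.

The closest earlier work links denoising to compressed sensing. Donoho, Johnstone and Montanari \cite{DJM} proposed that the minimax risk of a general denoiser predicts the number of measurements needed for recovery, and Metzler \textit{et al.} \cite{MMB} developed this into an algorithmic framework. Rigorous versions are known for convex regularizers \cite{ALMT,OH} and, through approximate message passing, for Lipschitz denoisers \cite{BM,BMN,Fletcher}. The factor \eqref{eq:factor} is the one predicted by state evolution for matrices with orthonormal rows \cite{MaPing}. State evolution says that an iterate resembles the signal plus Gaussian noise when tested against pseudo-Lipschitz functions. It does not cover discontinuous denoisers, or events that depend on the whole vector in an arbitrary way. Replica formulas \cite{RP,LFSW} give the mutual information and mean squared error under product priors. To our knowledge, the comparison below is the first with the sharp factor that allows arbitrary signal sets, measurable denoisers and measurable tests.

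Several ingredients are borrowed. Lemma 1 analyzes a one-step debiased estimator with sample splitting, as in \cite{JM}, by the Gaussian conditioning used in \cite{BM}. Converting one part of the data with a pilot estimate from the other parts is a device from the theory of asymptotic equivalence \cite{LeCam,Nussbaum}. Exchanging measurements for a Gaussian side channel underlies the Hamilton-Jacobi approach to inference \cite{CX}. The new step is a recursion that makes this exchange operational and loses nothing to sample splitting at leading order.

\section{Problem statement}

Let $\X\subset\Cb^n$ be the set of possible signals, for example the range of a mean value function $\xb(\boldsymbol\theta)$. The full data are
\begin{equation}
\yb=\xb+\sigma\wb,\qquad \xb\in\X,
\end{equation}
with $\sigma$ known. Throughout, $\wb,\wb',\dots$ are independent $\CN(\mathbf 0,\Ib)$ vectors of the appropriate dimension. The compressed data are $(\Phib,\Phib\yb)$. Here $\Phib\in\Cb^{m\times n}$, $m\le n$, has full rank, is independent of $\yb$, and has a distribution invariant under right multiplication by unitary matrices. An i.i.d. $\CN(0,1)$ matrix qualifies. The data depend on $\Phib$ only through its row space, so after choosing a random orthonormal basis of that space we may take $\Phib$ to be the first $m$ rows of a Haar unitary matrix. As in \cite{PPSCH}, probabilities include the draw of $\Phib$, for each fixed signal.

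We measure the size of the model by how well it can be denoised without compression.

\head{Definition 1} The set $\X$ is \emph{$(D,\delta)$-denoisable above $\sigma$} if for every $\tau\ge\sigma$ there is a measurable map $\hat\xb_\tau$ with
\begin{equation}\label{eq:den}
P\big(\|\hat\xb_\tau(\xb+\tau\wb)-\xb\|^2>D\tau^2\big)\le\delta\qquad\text{for all }\xb\in\X .
\end{equation}

For a $p$-dimensional subspace, orthogonal projection gives $D=(1+o(1))p$ and $\delta=o(1)$ as $p\to\infty$. Sums of complex exponentials are treated in Section \ref{sec:doa}. We also assume a bound on the SNR per element,
\begin{equation}\label{eq:energy}
\|\xb\|^2\le\Lambda n\sigma^2\qquad\text{for all }\xb\in\X,\qquad \Lambda\ge1 .
\end{equation}

We seek a randomized map from $(\Phib,\Phib\yb)$ to a vector $\tilde\yb\in\Cb^n$ that imitates $\xb+\tau\wb$, with $\tau$ as small as possible. The map may use $\sigma$, $D$, $\Lambda$ and the denoisers, but not $\xb$. A \emph{test} is a measurable function $\varphi$ with values in $[0,1]$. It may depend on the true signal, and can be read as the failure probability, or the bounded loss, of a procedure designed for uncompressed data. An observation $\sv+\wb/\sqrt t$ is said to have \emph{precision} $t$. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise.

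\head{Remark 1} Noise enters before compression, as in \cite{PPSCH} and unlike the model of \cite{RVM}. The comparison we seek is one-sided. It says that compression is no worse than a stated loss of SNR. It does not say that the two experiments are equivalent.

\section{Distribution of the synthetic data after compression}\label{sec:main}

We first convert one block of Gaussian measurements into a noisy observation of the whole vector. We use the Chernoff bound
\begin{equation}\label{eq:gamma}
P(|S-1|>v)\le2e^{-kv^2/3},\qquad 0\le v\le\tfrac12,
\end{equation}
where $S$ is the average of $k$ independent standard exponential variables.

\head{Lemma 1} Let $0<\eta\le1/8$, $\gamma>0$, $\nu\ge0$ and $\db\in\Cb^N$ satisfy $\|\db\|^2+\nu\le(1-2\eta)k/\gamma$. Let $\Ab\in\Cb^{k\times N}$ have i.i.d. $\CN(0,1)$ entries, and put
\begin{equation}\label{eq:u}
\rb=\Ab\db+\sqrt\nu\,\wb,\qquad
\ub=\frac1k\Ab^H\rb+\Big(\frac1\gamma-\frac{\|\rb\|^2}{k^2}\Big)_+^{1/2}\wb'.
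\end{equation}
For a test $\varphi$, write $\bar\varphi=E\varphi(\db+\wb''/\sqrt\gamma)$. Then
\begin{align}
E\varphi(\ub)&\le7\eta^{-1/5}\bar\varphi^{\,1/5}+2e^{-\eta^2k/3},\label{eq:L1a}\\
|E\varphi(\ub)-\bar\varphi|&\le2\sqrt{\gamma\|\db\|^2/k}+2e^{-\eta^2k/3}.\label{eq:L1b}
\end{align}

\begin{proof}
The case $\|\db\|^2+\nu=0$ is exact. Otherwise $S=\|\rb\|^2/(k(\|\db\|^2+\nu))$ is distributed as in \eqref{eq:gamma}. We work on the event $|S-1|\le\eta$, whose complement accounts for the last terms. On this event $\|\rb\|^2/k^2<1/\gamma$.

Given $\rb$, the columns of $\Ab^H$ are independent Gaussian vectors with means $\db\bar r_i/(\|\db\|^2+\nu)$ and covariance $\Ib-\db\db^H/(\|\db\|^2+\nu)$. Hence
\begin{equation}
\ub\,|\,\rb\sim\CN\big(S\db,\ \gamma^{-1}\Ib-k^{-1}S\,\db\db^H\big).
\end{equation}
This agrees with $\CN(\db,\Ib/\gamma)$ except along $\db$. After standardization, that coordinate is $\CN(\mu,1-\omega)$ in place of $\CN(0,1)$, where
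\[
\alpha=\gamma\|\db\|^2/k\le1-2\eta,\qquad \mu=\sqrt{\alpha k}\,(S-1),\qquad \omega=\alpha S\le1-\eta .
\]
Let $\ell$ be the likelihood ratio of these two scalar laws. A Gaussian integral gives, for $q>1$,
\[
E_{\CN(0,1)}\,\ell^q=\frac{(1-\omega)^{1-q}}{1+(q-1)\omega}\exp\Big(\frac{q(q-1)\mu^2}{1+(q-1)\omega}\Big).
\]
H\"older's inequality with $q=5/4$ yields $E[\varphi(\ub)|\rb]\le\eta^{-1/5}e^{\mu^2/4}\bar\varphi^{\,1/5}$. By \eqref{eq:gamma},
\[
E\big[e^{\mu^2/4};\,|S-1|\le\eta\big]\le1+\int_0^\infty\tfrac14e^{v/4}\cdot2e^{-v/3}\,dv=7,
\]
which proves \eqref{eq:L1a}.

The bound \eqref{eq:L1b} is trivial for $\alpha>1/4$. For $\alpha\le1/4$, the Kullback-Leibler divergence of the scalar laws is $\mu^2-\omega-\log(1-\omega)\le\mu^2+\alpha$. Since $E\mu^2=\alpha$, Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

Next we introduce experiments that lie between compression and added noise. Let $\sv\in\Cb^n$ be fixed or random, and fix $a\in(0,\infty]$. For $0\le j\le n$ and $0\le t<a$, the \emph{state} $\St(j,t)$ consists of
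\begin{equation}
\Phib_j,\qquad \zb=\Phib_j\sv+\frac{\wb}{\sqrt{a-t}},\qquad \yb_t=\sv+\frac{\wb'}{\sqrt t}.
\end{equation}
Here $\Phib_j$ is the first $j$ rows of a Haar unitary matrix independent of $\sv$. The vector $\yb_t$ is absent when $t=0$, and $\zb$ is noiseless when $a=\infty$. Thus $\St(m,0)$ is the compressed data and $\St(0,t)$ is an uncompressed record. Discarding rows turns $\St(j+k,t)$ into $\St(j,t)$. The next lemma trades those rows for precision instead.

\head{Lemma 2} Let $j+k\le n$, $N=n-j$ and $0<\eta\le1/8$. If $a=\infty$, put $\nu=0$. If $a<\infty$, put $\nu=(1+\eta)N/(a-t)$ and assume $k\le\eta^2N/72$. Suppose that a randomized map from $\St(j,t)$ produces a pilot $\tilde\sv$ with $P(\|\tilde\sv-\sv\|^2>\rho)\le b$, and let
\begin{equation}
0<\gamma\le(1-2\eta)\,k/(\rho+\nu).
\end{equation}
Then there is a randomized map from $\St(j+k,t)$ to an output $\tilde\St$ such that, for every test $\varphi$ and with $\bar\varphi=E\varphi(\sv,\St(j,t+\gamma))$,
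\begin{align}
E\varphi(\sv,\tilde\St)&\le7\eta^{-1/5}\bar\varphi^{\,1/5}+b+4e^{-\eta^2k/3},\label{eq:L2a}\\
|E\varphi(\sv,\tilde\St)-\bar\varphi|&\le2\sqrt{\gamma\rho/k}+b+4e^{-\eta^2k/3}.\label{eq:L2b}
\end{align}

\begin{proof}
Let $\Psib$ be the last $k$ rows and $\zb_\Psi$ their measurements. Compute the pilot from the remaining data, which form $\St(j,t)$. Let $\Pb$ be the orthogonal projection onto $\ker\Phib_j$, and identify this kernel with $\Cb^N$. Condition on $\sv$, $\St(j,t)$ and $\tilde\sv$. Then $\db=\Pb(\sv-\tilde\sv)$ is fixed, and $\Psib$ is uniformly distributed over $k\times N$ matrices with orthonormal rows.

Draw an independent $k\times N$ standard complex Gaussian matrix $\Ab_0$ and let $\Bb=(\Ab_0\Ab_0^H)^{1/2}$. By the polar decomposition, $\Ab=\Bb\Psib$ is standard Gaussian. We can compute
\[
\Bb(\zb_\Psi-\Psib\tilde\sv)=\Ab\db+\Bb\wb/\sqrt{a-t}.
\]
If $a=\infty$, this is the vector $\rb$ of Lemma 1. If $a<\infty$ and $\Bb^2\preceq(1+\eta)N\Ib$, add independent Gaussian noise to bring the noise covariance to $\nu\Ib$, which again gives $\rb$. By \eqref{eq:gamma} and a $1/4$-net of the unit sphere of $\Cb^k$, the condition on $\Bb$ fails with probability at most $2\cdot81^ke^{-\eta^2N/12}\le2e^{-k}$. In that case use any value of $\rb$. Now form $\ub$ by \eqref{eq:u}.

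Note that $\gamma<a-t$. Split $\zb$ into independent observations $\zb'$ and $\zb''$ of $\Phib_j\sv$, with precisions $a-t-\gamma$ and $\gamma$. For $a<\infty$ this is done by adding suitable multiples, of opposite signs, of one fresh Gaussian vector. For $a=\infty$, keep $\zb'=\zb$ and add noise to obtain $\zb''$. Put
\[
\yb'=\Phib_j^H\zb''+\Pb\tilde\sv+\ub,\qquad
\tilde\St=\Big(\Phib_j,\ \zb',\ \frac{t\yb_t+\gamma\yb'}{t+\gamma}\Big).
\]

Suppose that $\ub$ were replaced by $\db$ plus fresh noise of precision $\gamma$ in $\ker\Phib_j$. The pilot would cancel, and $\yb'$ would be an observation of $\sv$ with precision $\gamma$, independent of $(\Phib_j,\zb',\yb_t)$ given $\sv$. The output would then have exactly the law of $\St(j,t+\gamma)$, jointly with $\sv$. When $\|\tilde\sv-\sv\|^2\le\rho$, Lemma 1 bounds the conditional effect of this replacement. Averaging over the conditioning, with Jensen's inequality for the power $1/5$, gives both claims.
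\end{proof}

Converting the blocks one after another, with pilots built only from blocks already converted, would waste the early blocks, because their pilots are poor. To avoid this, we obtain each pilot by running the entire synthesis on all the other data, converted or not. The result holds for an arbitrary random vector.

\head{Theorem 1} Let $\sv\in\Cb^n$ be a random vector, $0<\eps\le1/2$, $M=(1-\eps)m$ and $R,T>0$. Suppose that $P(\|\sv\|>R)\le\delta$, and that for each $0<f\le T$ there is a measurable map $g_f$ with
\begin{equation}\label{eq:hyp}
P\big(\|g_f(\sv+\wb/\sqrt f)-\sv\|^2>M/f\big)\le\delta .
\end{equation}
Let $L=\lceil C\eps^{-1}\log(\eps^{-1}\log(3+TR^2/M))\rceil$. There is a randomized map from $(\Phib,\Phib\sv)$ to a vector $\tilde\yb$, making at most $2^L$ calls to the maps $g_f$ and otherwise not depending on the law of $\sv$, such that every test satisfies
\begin{equation}\label{eq:T1}
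E\varphi(\sv,\tilde\yb)\le(C/\eps)^L\Big[E\varphi\big(\sv,\sv+\wb/\sqrt T\big)+\delta+e^{-c\eps^2m/L}\Big]^{5^{-L}}.
\end{equation}
The same holds for any larger integer $L$.

\begin{proof}
Take $a=\infty$, $\eta=\eps/8$ and $k=\lfloor m/L\rfloor$, and keep $Lk$ rows. If $m<L/\eta$, the right side of \eqref{eq:T1} exceeds one. So assume $k\ge(1-\eta)m/L$. Then
\begin{equation}\label{eq:kappa}
\kappa:=\frac1{(1-\eps/2)L}\le\frac{(1-2\eta)k}{M}.
\end{equation}
Put $\delta'=\delta+e^{-\eta^2k/3}$ and $Q=13/\eta$, and define
\begin{equation}
c_0=1,\qquad c_{i+1}=c_i(1+\kappa c_i).
\end{equation}
We claim that for $0\le i<L$ and every $t>0$ there is a randomized map $\mathcal A_{i,t}$ on $\St(ik,t)$, making at most $2^i-1$ calls, such that every test satisfies
\begin{equation}\label{eq:ind}
E\varphi\big(\sv,\mathcal A_{i,t}(\St(ik,t))\big)\le Q^i\Big[E\varphi\big(\sv,\sv+\wb/\sqrt f\big)+\delta'\Big]^{5^{-i}},\qquad f=\min(T,c_it).
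\end{equation}

For $i=0$, return $\yb_t$, with added noise if $t>T$. Assume the claim for $i$, and suppose we are given $\St((i+1)k,t)$. If $c_it\ge T$, discard a block and apply $\mathcal A_{i,t}$. Otherwise let $f=c_it$ and proceed in three steps.
\begin{enumerate}
\item Apply $\mathcal A_{i,t}$ to a copy of the data without the last block, and apply $g_f$ to the result. By \eqref{eq:hyp} and \eqref{eq:ind}, this pilot has squared error at most $\rho=M/f$, except with probability $b\le2Q^i(\delta')^{5^{-i}}$.
\item Convert the last block by Lemma 2 with $\gamma=\kappa f$, which \eqref{eq:kappa} permits. The new precision is $t'=t(1+\kappa c_i)$.
\item Apply $\mathcal A_{i,t'}$ to the output. Its target precision is $\min(T,c_it')=\min(T,c_{i+1}t)$.
\end{enumerate}
Let $X$ be the bracket in \eqref{eq:ind} for this target. We may assume $X\le1$, and we have $\delta'\le X$. Apply \eqref{eq:L2a} to the test obtained by composing $\varphi$ with $\mathcal A_{i,t'}$ and averaging over its randomization. The expectation of $\varphi$ is then at most
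\[
7\eta^{-1/5}\big(Q^iX^{5^{-i}}\big)^{1/5}+2Q^i(\delta')^{5^{-i}}+4\delta'\le Q^{i+1}X^{5^{-(i+1)}}.
\]
The number of calls is at most $2(2^i-1)+1$. This proves the claim.

To start from $\St(Lk,0)$, convert one block with the pilot $\mathbf 0$, $\rho=R^2$ and $\gamma=t_0:=\kappa M/R^2$. Then apply $\mathcal A_{L-1,t_0}$. The same estimate gives \eqref{eq:T1}, provided that $c_{L-1}t_0\ge T$. With $q_i=\kappa c_i$, this condition reads $q_{L-1}\ge TR^2/M$.

We have $q_0=\kappa$ and $q_{i+1}=q_i(1+q_i)$. The decreasing function $\psi(q)=1/q-\log q$ satisfies
\[
\psi(q_{i+1})=\psi(q_i)-1+\frac{q_i}{1+q_i}-\log(1+q_i)\le\psi(q_i)-1 .
\]
Thus $q_J>e$ for $J=\lceil\psi(\kappa)\rceil+1\le(1-\eps/2)L+\log L+2$. From then on the sequence at least squares at each step, so $q_{J+i}\ge\exp(2^i)$. It therefore suffices that
\[
\eps L/2-\log L-3\ge\log_2\log(3+TR^2/M),
\]
and this holds for the stated values of $L$.
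\end{proof}

Applying Theorem 1 to the noisy vector $\yb$ gives the main result.

\head{Theorem 2} Let $0<\eps\le1/2$. Suppose that $\X$ satisfies \eqref{eq:energy} and is $(D,\delta)$-denoisable above $\sigma$, with $D<(1-\eps)m$. Put
\begin{equation}\label{eq:tau}
\tau^2=\sigma^2\,\frac{n-D}{(1-\eps)m-D},\qquad L=\big\lceil C\eps^{-1}\log(\eps^{-1}\log3\Lambda)\big\rceil .
\end{equation}
There is a randomized map from $(\Phib,\Phib\yb)$ to $\tilde\yb\in\Cb^n$, making at most $2^L$ calls to the denoisers, such that for every $\xb\in\X$ and every test,
\begin{equation}\label{eq:T2}
E\varphi(\tilde\yb)\le(C/\eps)^L\Big[E\varphi(\xb+\tau\wb)+\delta+e^{-c\eps^2m/L}\Big]^{5^{-L}}.
\end{equation}
In particular, let $\eps$ and $\Lambda$ be fixed, $m\to\infty$ and $\delta\to0$. Then any sequence of events whose probability tends to zero under $\xb+\tau\wb$ also has probability tending to zero under $\tilde\yb$.

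\begin{proof}
Let $\sv=\yb$, and define $T$ by $\sigma^2+1/T=\tau^2$. For $f\le T$, put $\tau_f^2=\sigma^2+1/f$ and $\beta_f=\sigma^2/\tau_f^2$, so that $\beta_f\le\beta:=\sigma^2/\tau^2$. The vector $\yb_f=\sv+\wb'/\sqrt f$ is distributed as $\xb+\tau_f\wb$. Define
\[
g_f(\yb_f)=(1-\beta_f)\,\hat\xb_{\tau_f}(\yb_f)+\beta_f\,\yb_f .
\]
Then $\sv-g_f(\yb_f)=\mathbf h+\boldsymbol\xi$, where
\[
\mathbf h=(1-\beta_f)\big(\xb-\hat\xb_{\tau_f}(\yb_f)\big),\qquad \boldsymbol\xi=\sigma\wb-\beta_f(\yb_f-\xb).
\]
The vector $\boldsymbol\xi$ is uncorrelated with $\yb_f$, hence independent of it, and is $\CN(\mathbf 0,v\Ib)$ with $v=\sigma^2(1-\beta_f)$. Since $1/f=\tau_f^2(1-\beta_f)$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:SE}
f\big(\|\mathbf h\|^2+nv\big)\le(1-\beta_f)D+\beta_fn\le D+\beta(n-D)=(1-\eps)m .
\end{equation}
For fixed $\mathbf h$ and $0<\lambda\le1/2$,
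\[
Ee^{\lambda\|\mathbf h+\boldsymbol\xi\|^2/v}=(1-\lambda)^{-n}e^{\lambda\|\mathbf h\|^2/((1-\lambda)v)}.
\]
Markov's inequality shows that $\|\mathbf h+\boldsymbol\xi\|^2\le(1+3\lambda)(\|\mathbf h\|^2+nv)$, except with probability $e^{-\lambda^2n}$. Taking $\lambda=\eps/6$ gives \eqref{eq:hyp} with $M=(1-\eps/2)m$ and failure probability $\delta+e^{-\eps^2n/36}$.

Also $\|\sv\|\le R:=(\sqrt\Lambda+2)\sigma\sqrt n$, except with probability $e^{-n}$. From \eqref{eq:SE} we have $\beta n\le(1-\eps)m$, so $\beta n\le M$ and $1-\beta\ge\eps$. Therefore
\[
\frac{TR^2}{M}=\frac{\beta n(\sqrt\Lambda+2)^2}{(1-\beta)M}\le\frac{9\Lambda}{\eps}.
\]
Theorem 1, with $\eps/2$ in place of $\eps$, now gives \eqref{eq:T2}. The map does not depend on $\xb$.
\end{proof}

\head{Remark 2} Under the same asymptotics, applying $\hat\xb_\tau$ to $\tilde\yb$ estimates $\xb$ with squared error at most
\[
D\sigma^2\,\frac{n-D}{(1-\eps)m-D},
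\]
with probability tending to one. So any denoiser, however irregular, yields recovery once $m$ exceeds $D$ by a fixed proportion. This is the sufficiency half of the principle in \cite{DJM,MMB}, at bounded SNR and with risk measured by a quantile. For fixed $\eps$ and $\Lambda$, the procedure runs in polynomial time whenever the denoiser does.

\head{Remark 3} Theorem 1 makes no assumption on the distribution of $\sv$. It therefore also covers non-Gaussian or correlated noise, provided denoisers for the noisy vector satisfy \eqref{eq:hyp}.

Contiguity transfers guarantees of high probability. When $D\ll m$, all probabilities transfer.

\head{Theorem 3} Let $0<\eps\le1/2$. Suppose that $\X$ satisfies \eqref{eq:energy} and is $(D,\delta)$-denoisable above $\sigma$. Put $\tau^2=\sigma^2n/((1-\eps)m)$. There is a randomized map from $(\Phib,\Phib\yb)$ to $\tilde\yb$ such that for every $\xb\in\X$ and every test,
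\begin{equation}\label{eq:T3}
\big|E\varphi(\tilde\yb)-E\varphi(\xb+\tau\wb)\big|\le C_1\Big(\sqrt{D/m}+\delta^{c_1}+e^{-c_1m}\Big),
\end{equation}
where $C_1,c_1>0$ depend only on $\eps$ and $\Lambda$.

\begin{proof}
Let $\eta=\eps/8$ and $L=\lceil72/\eta^3\rceil$. By enlarging $C_1$, we may assume that $m$ is large and $D/m$ is small in terms of $\eps$. Keep $m'=\min(m,\lfloor(1-\eta)n\rfloor)\ge(1-2\eta)m$ rows, and let $k=\lfloor m'/L\rfloor$. Then $k\le\eta^2(n-m')/72$, and we may assume $D\le\eta^2k/2$.

Use the states with $\sv=\xb$ and $a=1/\sigma^2$. In any state $\St(j,t)$ with $j\ge k$, the first $k$ entries of $((a-t)\zb+t\Phib_j\yb_t)/a$ are $k$ compressed measurements with noise variance $\sigma^2$. Apply Theorem 2 to them with $1/4$ in place of $\eps$, and denoise the result. This gives a pilot with
\[
\rho=2D\sigma^2n/k,\qquad b\le C_2(\delta+e^{-c_2k})^{c_2},
\]
where $C_2$ and $c_2$ depend only on $\Lambda$.

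Apply Lemma 2 successively with $j=(L-1)k,\dots,k$. At each step $N=n-j\ge\eta n$, so $\rho/\nu\le2D/(\eta k)\le\eta$. We may therefore take $\gamma=(1-4\eta)(a-t)k/N$, and then $\gamma\rho/k\le2D/(\eta k)$. Randomized maps do not increase total variation, so the $L-1$ errors \eqref{eq:L2b} add. Their sum is at most the right side of \eqref{eq:T3}.

The final precision $t$ satisfies
\[
\frac ta=1-\prod_{i=1}^{L-1}\Big(1-\frac{(1-4\eta)k}{n-ik}\Big)
\ge(1-4\eta)\Big[1-\prod_{i=1}^{L-1}\Big(1-\frac k{n-ik}\Big)\Big]
=(1-4\eta)\frac{(L-1)k}{n-k}.
\]
The inequality holds because $\prod_i(1-\lambda u_i)$ is convex in $\lambda\in[0,1]$ when $0\le u_i\le1$. Since $(L-1)k\ge(1-\eta)^2m'$, we get $t/a\ge(1-\eps)m/n$. Discard the last block and add noise to the remaining record to reach the variance $\tau^2$.
\end{proof}

\section{Limits on the loss after compression}\label{sec:limits}

The factor in Theorem 2 cannot be reduced.

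\head{Proposition 1} Let $p/n\to\bar p$ and $m/n\to\bar m$ with $0<\bar p<\bar m<1-\bar p$. Let $\X$ be the ball \eqref{eq:energy} in a $p$-dimensional subspace, so that one may take $D=(1+o(1))p$ and $\delta=o(1)$. Fix $\sigma$ and $\tau$ with $\tau^2<\sigma^2(1-\bar p)/(\bar m-\bar p)$. If $\Lambda$ is large enough, no map has the contiguity property of Theorem 2 at noise level $\tau$.

\begin{proof}
Give $\xb$ the prior $\CN(\mathbf 0,v\Ib_p)$ on the subspace, with $v=\Lambda\sigma^2n/(2p)$. It lies in $\X$ with probability tending to one. The posterior given the compressed data is Gaussian with covariance $\boldsymbol\Sigma=(\Wb/\sigma^2+\Ib/v)^{-1}$, where $\Wb$ is the matrix beta variable of \cite{PPSCH}.

By \cite{PPSCH}, each diagonal entry of $\Wb^{-1}$ has mean $(n-p)/(m-p)$ and variance tending to zero. The smallest eigenvalue of $\Wb$ is distributed as at least $\sigma_{\min}^2(\boldsymbol\Gamma_1)/\|\boldsymbol\Gamma\|^2$, where $\boldsymbol\Gamma$ is an $n\times p$ standard Gaussian matrix and $\boldsymbol\Gamma_1$ is its first $m$ rows. It therefore stays bounded away from zero. So with probability tending to one,
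\[
\operatorname{tr}\boldsymbol\Sigma\ge\big(1-O(1/\Lambda)-o(1)\big)\,p\sigma^2\,\frac{n-p}{m-p}.
\]
By Anderson's inequality and concentration of the Gaussian norm, every estimator has squared error at least $(1-o(1))\operatorname{tr}\boldsymbol\Sigma$ with probability tending to one. In contrast, projecting $\xb+\tau\wb$ onto the subspace gives error $(1+o(1))p\tau^2$ for every $\xb$. For large $\Lambda$, this guarantee cannot be transferred.
\end{proof}

The requirement that $m$ be at least of order $D$ is necessary for every model, if all noise levels are to be covered. The proof uses the classical local entropy argument of Le Cam \cite{LeCam}.

\head{Theorem 4} Let $\lambda\ge1$ and $\X\subset\Cb^n$. At least one of the following holds.
\begin{enumerate}
\item For every $\tau>0$, \eqref{eq:den} can be achieved with $D=Cm\log2\lambda$ and $\delta=e^{-m}$.
\item There are a noise level $\sigma$ and a finite set $\X_0\subset\X$ with the following property. Every element of $\X_0$ can be identified from $\xb+\tau\wb$, where $\tau^2=\lambda\sigma^2n/m$, with error probability at most $e^{-m}$. Yet every rule based on $(\Phib,\Phib\yb)$ errs with probability at least $1/2$ on some element of $\X_0$.
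\end{enumerate}

\begin{proof}
Let $e^H$ be the largest size, over all $r>0$, of a subset of $\X$ that lies in a ball of radius $r$ and has pairwise distances greater than $r/2$.

Given $\tau$, put $r_0^2=16(H+m)\tau^2$. Take a maximal subset of $\X$ with pairwise distances greater than $r_0$, and estimate $\xb$ by the point of this net nearest to $\xb+\tau\wb$. Some net point $\xb_0$ is within $r_0$ of $\xb$. Repeated covering by balls of half the radius shows that at most $e^{(j+2)H}$ net points are within $2^{j+1}r_0$ of $\xb$. A net point $\xb'$ with $\|\xb'-\xb\|>2^jr_0$, $j\ge1$, is preferred to $\xb_0$ only if
\[
2\tau\operatorname{Re}\wb^H(\xb'-\xb_0)\ge\tfrac34\|\xb'-\xb\|^2 .
\]
Since $\|\xb'-\xb_0\|\le\frac32\|\xb'-\xb\|$, this has probability at most $e^{-4^j(H+m)}$. Summing over $j$ shows that the error exceeds $2r_0$ with probability at most $e^{-m}$. So \eqref{eq:den} holds with $D=64(H+m)$.

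If the first alternative fails, then $H\ge C'm\log2\lambda$, where $C'$ is as large as we wish. Let $\X_0$ and $r$ attain $H$, and put $\tau^2=r^2/(32H)$. The nearest-point rule errs with probability at most $e^He^{-r^2/(16\tau^2)}=e^{-H}$. Now let $\sigma^2=\tau^2m/(\lambda n)$, and let $\xb$ be uniform on $\X_0$. The capacity bound for the Gaussian channel and Jensen's inequality give
\[
I(\xb;\Phib,\Phib\yb)\le m\log\Big(1+\frac{r^2}{n\sigma^2}\Big)=m\log\Big(1+\frac{32\lambda H}{m}\Big)\le\frac H4 .
\]
By Fano's inequality, the error probability is at least $1-(H/4+\log2)/H\ge1/2$.
\end{proof}

\section{Application to direction of arrival estimation}\label{sec:doa}

Consider one snapshot of $K$ sources at a uniform line array with $n\ge2$ elements,
\begin{equation}\label{eq:doa}
\xb=\sum_{i=1}^KA_i\,[1\ \ e^{\mathrm j\theta_i}\ \cdots\ e^{\mathrm j(n-1)\theta_i}]^T .
\end{equation}
The complex amplitudes and the electrical angles are unknown, and the angles may be arbitrarily close.

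\head{Lemma 3} For every $0<\delta<1$, the signals \eqref{eq:doa} satisfy \eqref{eq:den} at all noise levels with $D=C(K\log n+\log(1/\delta))$.

\begin{proof}
If $2K>n$, use the identity map. Otherwise, for points $z_1,\dots,z_r$ on the unit circle, let $V(z)$ be the orthogonal complement in $\Cb^n$ of the coefficient vectors of the polynomials of degree less than $n$ that are divisible by $\prod_i(\zeta-z_i)$. It has dimension $r$. It contains the signal \eqref{eq:doa} when $r=K$ and $z_i=e^{-\mathrm j\theta_i}$.

Move $z_1$ to $z_1'$. If $F$ is a polynomial for the old points, then $F+(z_1-z_1')F/(\zeta-z_1)$ is one for the new points. Each coefficient of $F/(\zeta-z_1)$ has modulus at most $\sqrt n\|F\|$, so this quotient has norm at most $n\|F\|$. Hence the projection $\Pb_{V(z)}$ changes by at most $n|z_1-z_1'|$ in operator norm, whatever the spacing of the points.

For $r=2K$, a grid of spacing $n^{-3}$ in each variable therefore approximates every such projection within $1/n$, using at most $(Cn^3)^{2K}$ projections. For a fixed projection of rank $r$, we have $P(\|\Pb\wb\|^2>2r+2v)\le e^{-v}$. Apply this to the grid and to the identity. A union bound gives
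\[
\sup_z\|\Pb_{V(z)}\wb\|^2\le C\big(K\log n+\log(1/\delta)\big)
\]
with probability at least $1-\delta$. Let $\hat\xb_\tau$ be a least-squares fit over the closed union of the spaces $V(z)$ with $r=K$. Its error lies in a space $V(z)$ with $r=2K$, and satisfies $\|\hat\xb_\tau-\xb\|^2\le2\tau\operatorname{Re}\wb^H(\hat\xb_\tau-\xb)$. Thus $\|\hat\xb_\tau-\xb\|\le2\tau\sup_z\|\Pb_{V(z)}\wb\|$.
\end{proof}

Taking $\delta=1/n$ in Theorem 3, and letting $\eps$ tend to zero slowly, gives the following.

\head{Corollary 1} Let $n\to\infty$ and $m/(K\log n)\to\infty$, with the SNR per element bounded as in \eqref{eq:energy}. Uniformly over amplitudes and angles, the compressed snapshot can be turned into a vector whose law is within $o(1)$, in total variation, of that of a full snapshot with noise variance $(1+o(1))\sigma^2n/m$.

Any procedure for the full array can be run on this vector, including maximum likelihood, subspace methods and order selection. Its probabilities of resolution, of a subspace swap, or of any other event are those of the full array at an SNR lower by $10\log_{10}(n/m)+o(1)$ dB, up to $o(1)$. This includes the threshold region. For random compression of one snapshot, the 3 dB rule of \cite{PSP} is thus an asymptotic upper bound on the penalty, for all bounded losses at once. The denoiser of Lemma 3 is a $K$-dimensional search, so we make no claim of efficiency when $K$ grows.

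\section{Conclusion}

We have shown that, at bounded SNR per element, random compression costs no more than a loss of SNR arbitrarily close to $(n-D)/(m-D)$, for every signal set and every procedure. The comparison holds in the sense of contiguity when $D$ is proportional to $m$, and in total variation when $D/m\to0$. The expression that governs the mean CRB thus also bounds the loss in problems that the CRB does not describe, once the number of parameters is replaced by the denoising error $D$. The factor is attained by linear models at high SNR, and the order of $m$ is necessary for every model when all noise levels are considered.

The constants in \eqref{eq:T2} are poor, and the results should be read as asymptotic statements, not as design rules for small arrays. They hold for each fixed signal with $\Phib$ random. They do not cover several snapshots that share one compression matrix.

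\begin{thebibliography}{99}

\bibitem{PPSCH} P.~Pakrooh, A.~Pezeshki, L.~L. Scharf, D.~Cochran, and S.~D. Howard, ``Analysis of Fisher information and the Cram\'er-Rao bound for nonlinear parameter estimation after compressed sensing,'' arXiv:1504.01081, 2015.

\bibitem{PSP} P.~Pakrooh, L.~L. Scharf, and A.~Pezeshki, ``Threshold effects in parameter estimation from compressed data,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.

\bibitem{RVM} D.~Ramasamy, S.~Venkateswaran, and U.~Madhow, ``Compressive parameter estimation in AWGN,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{DJM} D.~L. Donoho, I.~Johnstone, and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{MMB} C.~A. Metzler, A.~Maleki, and R.~G. Baraniuk, ``From denoising to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

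\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.

\bibitem{OH} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.

\bibitem{Fletcher} A.~K. Fletcher, P.~Pandit, S.~Rangan, S.~Sarkar, and P.~Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{MaPing} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.

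\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{LFSW} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624, 2022.

\bibitem{JM} A.~Javanmard and A.~Montanari, ``Debiasing the Lasso: Optimal sample size for Gaussian designs,'' \emph{Ann. Statist.}, vol.~46, 2018.

\bibitem{LeCam} L.~Le~Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. New York: Springer, 1986.

\bibitem{Nussbaum} M.~Nussbaum, ``Asymptotic equivalence of density estimation and Gaussian white noise,'' \emph{Ann. Statist.}, vol.~24, 1996.

\bibitem{CX} H.-B. Chen and J.~Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615, 2021.

\end{thebibliography}

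\end{document}
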